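\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bK}{\mathbf K}
\newcommand{\bF}{\mathbf F}
\newcommand{\bS}{\mathbf S}
\newcommand{\bD}{\mathbf D}
\newcommand{\bX}{\mathbf X}
\newcommand{\bT}{\mathbf T}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\title{The Order of Optimal Distributed LQG Controllers with Delayed Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many states an optimal output-feedback LQG controller needs when the players receive each other's measurements with fixed finite delays. Give each pair of a scalar input and a scalar output the weight $\max\{\text{delay}-1,0\}$, and let $\omega$ be the largest weight of a matching. For a plant with $n$ states and a finite horizon, every optimal linear controller can be realized with $n+\omega$ states. Suppose that information is relayed at least as fast as the dynamics propagate and that no subsystem has more outputs than states. Then this number is exact, away from the ends of the horizon, for almost all plants, noise covariances and cost matrices, even among continuous nonlinear realizations. We also consider a one-way ring of $m$ identical scalar subsystems with independent noises, uncoupled costs, and nonzero state coefficients of modulus below one. Over long horizons, the best linear controller with $r$ states per player loses $e^{-\Theta(r)}$ per player and time step, for $r$ up to a fixed fraction of $m$. Exact optimality on this ring takes $\Theta(m^2)$ states, and the optimal shift-invariant linear controller of the corresponding infinite chain has infinite order.
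\end{abstract}

\section{Introduction}

The classical Linear Quadratic Gaussian (LQG) controller has as many states as the plant. A basic question in distributed control is how much more must be remembered when the decision makers hold different information. Optimal decisions can then be nonlinear~\cite{wits}, and the usual separation of estimation and control fails when information is shared more than one step late~\cite{vw}. Partially nested information restores linearity~\cite{hochu}, but leaves the order of the controller undetermined.

The one-step delay problem was solved in the 1970s~\cite{sandell,kurtaran}. Feyzmahdavian, Gattami and Johansson~\cite{fgj} solved the output-feedback problem for three players on a one-way ring, and noted that their controller has at most $2n$ states for a plant with $n$ states. Lamperski and Doyle~\cite{ld} solved the stationary problem on all strongly connected graphs. They add to the centralized controller a buffer whose size is the number of measurements times the length of the delay window. Finite-dimensional solutions are also known for state feedback~\cite{ll} and for linear strategies under partial history sharing~\cite{mn}. Low-order realizations, some of them generically minimal, are available for particular structures without delays~\cite{lessard,tanaka,kashyap}. For general delays, the minimal order has to our knowledge not been determined.

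The same question arises for large networks. Without information constraints, the optimal controller of a spatially invariant plant has the order of one subsystem at each spatial frequency~\cite{bpd}. With a finite communication speed that is at least that of the plant, the problem remains convex and can be approximated~\cite{vbb}. For state feedback, Zhou and Matias~\cite{zhou} recently showed that a memory horizon of order $\log(1/\epsilon)$ suffices to approach the centralized cost within $\epsilon$ per node. These results do not say how much memory is necessary.

In this paper, we determine the generic order for every strongly connected graph in the model of~\cite{fgj}, provided that no subsystem has more outputs than states. We also find the trade-off between order and cost when the three-player ring grows to $m$ identical scalar players.

The main contribution is that the order is given by an assignment problem. For arbitrary finite delays, every optimal linear controller has the form
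\begin{align}
\begin{split}
u(k)&=L(k)\widehat x(k|k)+C_\xi(k)\xi(k)+D_\xi(k)\widetilde y(k),\\
\xi(k+1)&=A_\xi(k)\xi(k)+B_\xi(k)\widetilde y(k),\qquad \dim\xi(k)\le\omega .
\end{split}\label{form}
\end{align}
Here $L$, $\widehat x$ and $\widetilde y$ are the centralized LQR gain, Kalman estimate and innovation. The number $\omega$ is the largest total weight of a matching between scalar inputs and scalar outputs, where the weight of a pair is its delay beyond the first step. In the model of~\cite{fgj}, under the condition on the outputs above, $n+\omega$ states are also necessary for almost all data once the horizon is long enough. For the ring with independent noises, uncoupled costs and nonzero state coefficients of modulus below one, a linear controller needs $\Theta(\min\{m,\log(1/\epsilon)\})$ states per player to come within $\epsilon$ of the optimal long-run cost per player.

Several tools are borrowed. Duality for delay constraints was used in~\cite{matni}, and the link between assignments and degrees of determinants is classical~\cite{murota}. The analysis of the ring adapts the kernel method for quarter-plane random walks~\cite{fim} to a product of two kernels. It also uses Gonchar's principle that very fast rational approximation forces a function to be single-valued~\cite{gonchar}.

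Section~\ref{sec:problem} states the problem. Section~\ref{sec:structure} relates the order to the delays, and Section~\ref{sec:ring} analyzes the ring. The theorems are collected in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:conclusion} concludes, and the proofs are in the Appendix.

\subsection{Notation}
We write $x(0:k)$ for $x(0),\ldots,x(k)$. Bold letters denote matrices that act on signals stacked over time, and $\bX(k,t)$ is the block from time $t$ to time $k$. Such a matrix is \emph{causal} if $\bX(k,t)=0$ for $t>k$. Its \emph{Hankel block} $\Gamma_k(\bX)$ consists of the rows at times $\ge k$ and the columns at times $<k$. The variable $z$ is the unit delay. For a matrix or a power series, $\|\cdot\|^2$ is the sum of the squared moduli of all entries or coefficients.

\section{Problem Formulation}\label{sec:problem}

Player $i\in\{1,\ldots,m\}$ controls the subsystem
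\begin{align*}
x_i(k+1)&=\sum_{j=1}^mA_{ij}x_j(k)+B_iu_i(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k),
\end{align*}
which has $n_i\ge1$ states, $q_i\ge1$ inputs and $p_i\ge1$ outputs. Let $n=\sum n_i$ and $p=\sum p_i$, and let $A$, $B$, $C$ be the matrices of the whole plant. The vectors $x(0)$, $w(k)$, $v(k)$ are independent, zero-mean and Gaussian. Their covariances $P_0$, $W$, $V$ need not be block diagonal.

A measurement of Player $j$ reaches Player $i$ after $d_{ij}\in\{0,1,2,\ldots\}$ steps. A controller is \emph{admissible} if $u_i(k)$ is a Borel function of
\[
\mathcal I_i(k)=\{y_j(0:k-d_{ij}):\ j=1,\ldots,m\}.
\]
We put $d_{\max}=\max d_{ij}$. The cost is
\[
J=\mathbf E\Biggl\{\sum_{k=0}^{N-1}\begin{bmatrix}x(k)\\u(k)\end{bmatrix}^TQ\begin{bmatrix}x(k)\\u(k)\end{bmatrix}+x(N)^TQ_0x(N)\Biggr\},\qquad
Q=\begin{bmatrix}Q_{xx}&Q_{xu}\\Q_{xu}^T&Q_{uu}\end{bmatrix}.
\]
\begin{assumption}\label{a1}
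$V\succ0$, $Q_{uu}\succ0$, $Q\succeq0$ and $Q_0\succeq0$.
\end{assumption}
\begin{assumption}\label{a2}
For all $i,j,l$ we have $d_{ii}=0$ and $d_{il}\le d_{ij}+d_{jl}$, and $A_{ij}=0$ if $d_{ij}>1$.
\end{assumption}

Assumption~\ref{a1} holds throughout, whereas Assumption~\ref{a2} is used only where stated. It is satisfied in the setting of~\cite{fgj}, where the delays are distances in a strongly connected interconnection graph. It makes the information partially nested, so the optimal input process is almost surely unique and is generated by a linear controller~\cite{hochu}.

A linear controller is a causal matrix $\bK$ with $u=\bK y$. It is admissible when
\begin{equation}
[\bK(k,t)]_{ij}=0\quad\text{for }k-t<d_{ij}.\label{pattern}
\end{equation}
A \emph{realization} of a controller is a recursion
\begin{equation}
\eta(k+1)=\Phi_k(\eta(k),y(k)),\qquad u(k)=\Psi_k(\eta(k),y(k)),\qquad\eta(0)=0,\label{real}
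\end{equation}
with real vectors $\eta(k)$. It \emph{has $r$ states} if $\dim\eta(k)\le r$ for all $k$.

For a scalar input $\mu$ of Player $i$ and a scalar output $\nu$ of Player $j$, write $d_{\mu\nu}=d_{ij}$. A \emph{matching} is a set $\mathcal M$ of pairs $(\mu,\nu)$ in which no input and no output occurs twice. Define
\begin{equation}
\omega=\max_{\mathcal M}\sum_{(\mu,\nu)\in\mathcal M}\max\{d_{\mu\nu}-1,0\}.\label{omega}
\end{equation}

\section{Controller Structure}\label{sec:structure}

We first express every linear controller as a correction of the centralized one. We then bound the order of this correction.

\subsection{Preliminaries on Centralized LQG Control}
The Kalman filter, started from $\widehat x(0|-1)=0$ and $P(0)=P_0$, is
\begin{align}
\begin{split}
\widetilde y(k)&=y(k)-C\widehat x(k|k-1),\\
\widehat x(k|k)&=\widehat x(k|k-1)+M(k)\widetilde y(k),\\
\widehat x(k+1|k)&=A\widehat x(k|k)+Bu(k),
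\end{split}\label{kalman}
\end{align}
where
\begin{gather*}
\widetilde Y(k)=CP(k)C^T+V,\qquad M(k)=P(k)C^T\widetilde Y(k)^{-1},\\
P(k+1)=A(I-M(k)C)P(k)A^T+W.
\end{gather*}
The LQR recursion, started from $\Pi(N)=Q_0$, is
\begin{gather*}
H(k)=B^T\Pi(k+1)B+Q_{uu},\qquad L(k)=-H(k)^{-1}\bigl(B^T\Pi(k+1)A+Q_{xu}^T\bigr),\\
\Pi(k)=A^T\Pi(k+1)A+Q_{xx}-L(k)^TH(k)L(k).
\end{gather*}
Let $\widetilde u(k)=u(k)-L(k)\widehat x(k|k)$.

\begin{proposition}[\cite{astrom}]\label{p1}
Under every causal linear controller, $\widetilde y$ is white with covariance $\widetilde Y(k)\succ0$, and
$J=J_c+\sum_k\mathbf E\{\widetilde u(k)^TH(k)\widetilde u(k)\}$. Here $H(k)\succ0$, and $J_c$ does not depend on the controller.
\end{proposition}

\begin{proposition}[\cite{dewilde}]\label{p2}
A causal matrix $\bX$ has a linear realization whose state has dimension $\rank\Gamma_k(\bX)$ at each time $k$. No linear realization has a smaller state at any time.
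\end{proposition}

\subsection{The Correction Term}
Let $\nabla J(\bK)$ be the gradient of $J$ on the space of all causal matrices, and let $\mathbf H$ and $\widetilde{\mathbf Y}$ be block diagonal with blocks $H(k)$ and $\widetilde Y(k)$. The next lemma shows that the correction $\widetilde u$ has the same order as this gradient. It does not require convexity.

\begin{lemma}\label{l1}
There is a smooth bijection $\bK\mapsto\bF$ of the causal matrices, with smooth inverse, such that $u=\bK y$ if and only if $\widetilde u=\bF\widetilde y$. It satisfies $J=J_c+\mathbf{Tr}\{\mathbf H\bF\widetilde{\mathbf Y}\bF^T\}$ and
\[
\rank\Gamma_k(\bF)=\rank\Gamma_k(\nabla J(\bK))\quad\text{for all }k.
\]
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

At an optimum, the gradient is supported on the entries that \eqref{pattern} forbids.

\begin{lemma}\label{l2}
If $[\bL(k,t)]_{ij}=0$ whenever $k-t\ge d_{ij}$, then $\rank\Gamma_k(\bL)\le\omega$ for all $k$.
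\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

\subsection{Dependence on the Data}
Fix the dimensions, and fix delays that satisfy the first two conditions of Assumption~\ref{a2}. Let $\mathcal P$ be the set of data $(A,B,C,P_0,W,V,Q,Q_0)$ for which $A$ satisfies Assumption~\ref{a2}, $B$ and $C$ are block diagonal, and the other five matrices are positive definite. This is an open subset of a Euclidean space.

\begin{lemma}\label{l3}
The optimal controller $\bK$ has the following properties.
\begin{enumerate}
\item[(a)] For each $N$, its entries are rational functions of the data with no poles in $\mathcal P$.
\item[(b)] If $p_i\le n_i$ for all $i$, there is a point of $\mathcal P$ at which $\rank\Gamma_k(\bK)\ge n+\omega$ whenever $\min\{k,N-k\}\ge n+d_{\max}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

\section{Optimal Controller Analysis for the Ring}\label{sec:ring}

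The data in $\mathcal P$ may couple distant players through the cost or the noise, and a rank does not show how much a state contributes to the cost. This section addresses both points for the $m$-player version of the ring in~\cite{fgj}. Let $m\ge3$ and let $U$ be the cyclic shift, $(Ux)_i=x_{i-1}$.

\begin{assumption}\label{a3}
All subsystems are scalar, $d_{ij}=(i-j)\bmod m$, and
\[
A=aI+bU,\quad B=C=P_0=W=Q_0=I,\quad V=\beta^{-1}I,\quad Q=\mathbf{diag}(I,\alpha^{-1}I),
\]
where $0<|a|<1$, $0<|b|<1$ and $\alpha,\beta>0$.
\end{assumption}

This assumption is in force throughout the section. It implies Assumption~\ref{a2}, and it allows unstable plants, for example when $a+b>1$.

We work with closed-loop maps, as in~\cite{sls}. For a matrix power series $X(z)$, let $\bT[X]$ be its causal Toeplitz matrix on the times $0,\ldots,N$, and let $\bD=\bT[I-zA]$. Let $\bK^+$ be the matrix on these times with $\bK^+(k+1,t)=\bK(k,t)$ and zeros elsewhere. Put $\bS=(\bD-\bK^+)^{-1}$ and $\bar w=(x(0),w(0:N-1))$. Then $x=\bS\bar w+(\bS\bD-I)v$, and the input sequence delayed by one step is $\bD x-\bar w$. Hence $J$ equals
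\begin{equation}
\cJ(\bS)=\|\bS\|^2+\tfrac1\beta\|\bS\bD-I\|^2+\tfrac1\alpha\|\bD\bS-I\|^2+\tfrac1{\alpha\beta}\|\bD\bS\bD-\bD\|^2.\label{J}
\end{equation}
The matrices with the pattern \eqref{pattern} form an algebra containing $\bD$ and $\bD^{-1}$. Those that also vanish for $k-t=d_{ij}$ form a nilpotent ideal, and $\bK$ is admissible exactly when $\bK^+$ lies in it. This is equivalent to $\bS-\bD^{-1}$ lying in the ideal, that is,
\begin{equation}
\text{entry $(i,j)$ of $\bS$ is zero at lags below $d_{ij}$ and equals $b^{d_{ij}}$ at lag $d_{ij}$.}\label{feas}
\end{equation}
We also apply \eqref{J} and \eqref{feas} to $m\times m$ power series, with $I-zA$ in place of $\bD$.

On the infinite chain, let $s$ denote a unit delay combined with a shift to the next player, and put $D=1-az-bs$. The admissible linear controllers that are invariant in time and space are the real power series $K(z,s)$. Their closed loops $1/(D-zK)$ are exactly the series that equal $1/(1-bs)$ at $z=0$. The cost per player and time step is again \eqref{J}, with $D$ in place of $\bD$. It is strongly convex on this closed affine set of square-summable series, so it has a unique minimizer, which we denote by $S(z,s)$.

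For $\gamma\in\{\alpha,\beta\}$, define
\[
\kappa_\gamma(z,s)=\gamma zs+(1-az-bs)(zs-as-bz),\qquad\kappa=\kappa_\alpha\kappa_\beta .
\]
On the torus $|z|=|s|=1$ we have $\kappa_\gamma=zs(\gamma+|D|^2)\ne0$.

\begin{lemma}\label{l4}
There are a polynomial $E$ and functions $f_0,f_1,g_0,g_1$, holomorphic near the closed unit disc, such that
\begin{equation}
\kappa(z,s)S(z,s)=E(z,s)+z\bigl(f_0(z)+sf_1(z)+g_0(s)+zg_1(s)\bigr).\label{fe}
\end{equation}
The coefficients of $S$ decay exponentially.
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

At the spatial frequency $\zeta$, where $|\zeta|=1$, the optimal closed loop is $S(z,\zeta z)=\sum_lS_\zeta(l)z^l$. The next lemma is the central step.

\begin{lemma}\label{l5}
For all but finitely many $\zeta$, the function $S(z,\zeta z)$ has a square-root branch point in~$z$.
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

The branch point limits how fast the Hankel singular values can decay.

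\begin{lemma}\label{l6}
There are an open arc $\mathcal Z$ of the unit circle and a constant $c_0>0$ such that, for all $\zeta\in\mathcal Z$ and $h\ge1$, the $h+1$ singular values of
$[S_\zeta(l+l')]_{l\ge1,\,0\le l'\le h}$
are at least $e^{-c_0h}$.
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

Finally, we return to the ring. Let $S_m(z)=S(z,zU)$, and let $J_N^\star$ be the optimal cost for the horizon $N$.

\begin{lemma}\label{l7}
The series $S_m$ satisfies \eqref{feas}, and
\[
\cJ(S_m)-m\delta_m\le\liminf_{N\to\infty}J_N^\star/N,
\]
where $\delta_m$ decays exponentially in $m$.
\end{lemma}
\begin{IEEEproof}See Appendix.\end{IEEEproof}

\section{Main Results}\label{sec:main}

The first theorem applies to every plant and all finite delays.

\begin{theorem}\label{t1}
Let Assumption~\ref{a1} hold. A best admissible linear controller exists. Every controller that is locally optimal among admissible linear controllers is given by \eqref{form} and \eqref{kalman}, and so has a realization with $n+\omega$ states. Under Assumption~\ref{a2}, this applies to the controller that is optimal among all admissible controllers.
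\end{theorem}

The second theorem shows that no state can be saved.

\begin{theorem}\label{t2}
Let Assumption~\ref{a2} hold, and let $p_i\le n_i$ for all $i$. For Lebesgue almost all data in $\mathcal P$, and for all $N$ and $k$ with $\min\{k,N-k\}\ge n+d_{\max}$, the optimal controller satisfies
\[
\rank\Gamma_k(\bK)=n+\omega .
\]
At these times, every realization \eqref{real} of an optimal controller with continuous maps has $\dim\eta(k)\ge n+\omega$.
\end{theorem}

For the ring, let $J_N^{(r)}$ be the infimum of $J$ over the admissible controllers that have a linear realization with $rm$ states. These controllers may vary with time and from player to player. Define the loss
\[
\Delta_m(r)=\limsup_{N\to\infty}\frac{J_N^{(r)}-J_N^\star}{mN}.
\]

\begin{theorem}\label{t3}
Let Assumption~\ref{a3} hold. There are $c_1,c_2>0$, depending only on $a,b,\alpha,\beta$, such that
\[
e^{-c_2r}\le\Delta_m(r)\le c_2e^{-c_1r}\qquad\text{for all integers }1\le r\le c_1m,
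\]
while $\Delta_m(m-1)=0$. On the infinite chain, the optimal linear controller that is invariant in time and space is not rational in $z$ at any spatial frequency outside a finite set.
\end{theorem}

The three theorems are proved at the end of the Appendix. We add some comments on their meaning and scope.

\begin{remark}
A player cannot in general compute $\widehat x(k|k)$. In \eqref{form}, the correction cancels the dependence on measurements that have not yet arrived. Each player can nevertheless generate its own input from its own incoming data with $n+\omega$ states. Indeed, the Hankel block of that map is a submatrix of $\Gamma_k(\bK)$, so Proposition~\ref{p2} applies.
\end{remark}

\begin{remark}
For the three-player problem,
\[
\omega=\min\{q_1,p_2\}+\min\{q_2,p_3\}+\min\{q_3,p_1\}.
\]
The bound $2n$ of~\cite{fgj} is therefore generically exact for scalar subsystems. For single-input subsystems of any size, $n+3$ states suffice.
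\end{remark}

\begin{remark}
Suppose that $p_i=q_i=1$ and that Assumption~\ref{a2} holds, and let $\bar d=m^{-2}\sum_{i,j}d_{ij}$. Then
$m(\bar d-1)\le\omega\le2m\bar d$.
The first inequality follows by averaging over all permutations, and the second by averaging $d_{ij}\le d_{il}+d_{lj}$ over $l$. Thus the extra memory per player is governed by the mean delay, which can be far smaller than $d_{\max}$.
\end{remark}

\begin{remark}
Without delays, one state per player is optimal on the ring. With the delays, Theorem~\ref{t3} shows that exact optimality takes $\Theta(m)$ states per player, and that a loss of at most $\epsilon\le1/2$ takes $\Theta(\min\{m,\log(1/\epsilon)\})$. On the infinite chain, it rules out a state-space solution of the kind found in~\cite{bpd}, whatever its order and however its matrices depend on the frequency.
\end{remark}

\begin{remark}
Data with block-diagonal covariances and costs form a null set of $\mathcal P$ when $m\ge2$, so Theorem~\ref{t2} does not address them. Theorem~\ref{t3} covers such data only under Assumption~\ref{a3}, which excludes the numerical example of~\cite{fgj}.
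\end{remark}

\section{Numerical Example}\label{sec:example}

Table~\ref{tab} evaluates \eqref{omega} for $100$ scalar players whose delays are graph distances. The last column is the order obtained by adding a buffer of $d_{\max}-1$ complete innovations to the Kalman filter.

\begin{table}[h]
\centering
\caption{Generic Order of the Optimal Controller for $100$ Players}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Graph&$d_{\max}$&$n+\omega$&$n+p(d_{\max}-1)$\\\hline
Complete graph&1&100&100\\\hline
Clique of 90 with a two-way tail of 10&11&210&1100\\\hline
Two-way ring&50&5000&5000\\\hline
Two-way line&99&5000&9900\\\hline
One-way ring&99&9900&9900\\\hline
\end{tabular}
\end{table}

On the rings, every player is matched at the largest distance. On the line, $i$ is matched with $i\pm50$, and the choice $\rho_i=\sigma_i=|i-50.5|-0.5$ in Proposition~\ref{p3} certifies optimality. In the second row, the tail players are matched in both directions with distinct clique players other than the attachment point. The certificate is $\rho=\sigma=j$ for the $j$th tail player and zero on the clique. Closing the line into a ring roughly halves the diameter but saves no memory, whereas making the ring two-way saves almost half of it.

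\section{Conclusion}\label{sec:conclusion}

Finite communication delays add at most $\omega$ states to the optimal linear LQG controller, where $\omega$ is the value of an assignment problem. Under the conditions of Theorem~\ref{t2}, exactly this many are needed for almost all data. On the scalar ring of Assumption~\ref{a3}, the loss decays exponentially in the number of states per player, and no faster until that number is comparable to $m$. The exact order for independent noises and uncoupled costs on general graphs remains open, as does the extension of Theorem~\ref{t3} to other subsystems.

\section{Appendix}
\subsection{Preliminaries}

\begin{proposition}[Egerv\'ary, see \cite{schrijver}]\label{p3}
For nonnegative integer weights $e_{\mu\nu}$, the largest weight of a matching equals the minimum of $\sum_\mu\rho_\mu+\sum_\nu\sigma_\nu$ over nonnegative integers with $\rho_\mu+\sigma_\nu\ge e_{\mu\nu}$ for all $\mu,\nu$.
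\end{proposition}

\begin{proposition}[\cite{kailath}]\label{p4}
Let $X(z)=\sum_{t\ge0}X_tz^t$ be a rational matrix. The rank of $[X_{l+l'}]_{l\ge0,\,l'\ge1}$ is the McMillan degree of $X$. This degree is the sum, over the poles of $X$ in $\mathbb C\cup\{\infty\}$, of the largest order of that pole in a minor of $X$.
\end{proposition}

\subsection{Proof of Lemma \ref{l1}}
Regard $\widetilde u$ and $\widetilde y$ as free inputs of \eqref{kalman}. Then
\[
u=\bX_{11}\widetilde u+\bX_{12}\widetilde y,\qquad y=\bX_{21}\widetilde u+\bX_{22}\widetilde y,
\]
where all four matrices are causal. The diagonal blocks of $\bX_{11}$ and $\bX_{22}$ are identities, and those of $\bX_{21}$ are zero. Hence $u=\bK y$ is equivalent to $\widetilde u=\bF\widetilde y$, where
\begin{equation}
\bX_{11}\bF+\bX_{12}=\bK(\bX_{21}\bF+\bX_{22}).\label{lft}
\end{equation}
The matrices $\bT_1=\bX_{11}-\bK\bX_{21}$ and $\bT_2=(\bX_{21}\bF+\bX_{22})^{-1}$ are causal with identity diagonal blocks. So \eqref{lft} can be solved smoothly for either $\bF$ or $\bK$. The formula for $J$ follows from Proposition~\ref{p1}.

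Differentiating \eqref{lft} gives $d\bK=\bT_1\,d\bF\,\bT_2$. With $\bL=\nabla J(\bK)$, the chain rule shows that $2\mathbf H\bF\widetilde{\mathbf Y}$ is the causal part of $\bT_1^T\bL\bT_2^T$. Let the subscripts $+$ and $-$ denote the principal submatrices on the times $\ge k$ and $<k$. Since $\bT_1^T$ and $\bT_2^T$ are block upper triangular,
\[
2\mathbf H_+\,\Gamma_k(\bF)\,\widetilde{\mathbf Y}_-=(\bT_1^T)_+\,\Gamma_k(\bL)\,(\bT_2^T)_- .
\]
The four outer factors are invertible, so the two ranks agree.

\subsection{Proof of Lemma \ref{l2}}
By Proposition~\ref{p3}, there are nonnegative integers with $\rho_\mu+\sigma_\nu\ge d_{\mu\nu}-1$ and total sum $\omega$. The rows of $\Gamma_k(\bL)$ are indexed by an input $\mu$ and a time $k+l$ with $l\ge0$. The columns are indexed by an output $\nu$ and a time $k-l'$ with $l'\ge1$. A nonzero entry has $l+l'\le d_{\mu\nu}-1\le\rho_\mu+\sigma_\nu$, and therefore $l<\rho_\mu$ or $l'\le\sigma_\nu$. Thus at most $\sum\rho_\mu$ rows and $\sum\sigma_\nu$ columns cover all nonzero entries.

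\subsection{Proof of Lemma \ref{l3}}
(a) By Assumption~\ref{a2}, the pattern \eqref{pattern} is preserved by products. The open-loop map $\mathbf G$ from $u$ to $y$ has this pattern and has zero diagonal blocks. Hence $\bK\mapsto\bK(I-\mathbf G\bK)^{-1}$ is a bijection of the admissible matrices. This map and its inverse are polynomial in their argument and in the data. In the new variable, $J$ is quadratic with coefficients that are polynomial in the data, and its Hessian is positive definite because $Q\succ0$ and $V\succ0$. Cramer's rule gives the claim.

(b) Take $B=0$, $V=Q_0=I$, $W=\varepsilon I$ and $A=\mathbf{diag}(a_1,\ldots,a_n)$ with distinct $a_l\in(0,1)$. Divide the states of Player $i$ into $p_i$ nonempty groups. Let output $\nu$ measure the sum of the states in its group $\mathcal G_\nu$. Take for $P_0$ the stationary solution of the filter Riccati equation, so that the Kalman filter is time invariant. Let the stage cost be $\|x\|^2+\|u-Gx\|^2$, with $G$ to be chosen. These data lie in $\mathcal P$.

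The inputs do not affect the plant, so the optimal $u_i(k)$ is $\mathbf E\{[Gx(k)]_i\mid\mathcal I_i(k)\}$. The groups are independent. Let $A_\nu$, $C_\nu$, $M_\nu$ be the matrices and Kalman gain of group $\nu$, and put $E_\nu=(I-M_\nu C_\nu)A_\nu$. Then $\bK$ is the Toeplitz matrix of $X(z)$, where
\[
X_{\mu\nu}(z)=z^{d_{\mu\nu}}\,G_{\mu\nu}A_\nu^{d_{\mu\nu}}(I-zE_\nu)^{-1}M_\nu
\]
and $G_{\mu\nu}$ is the part of row $\mu$ of $G$ that belongs to $\mathcal G_\nu$.

As $\varepsilon\to0$, we have $E_\nu\to A_\nu$, and $M_\nu/\varepsilon$ tends to the vector with entries $1/(1-a_l^2)$. Fix $\varepsilon$ so small that the $n$ eigenvalues $e_l$ of the matrices $E_\nu$ are real, distinct and nonzero, and that every pair $(E_\nu,M_\nu)$ is controllable. Then
\[
X_{\mu\nu}(z)=z^{d_{\mu\nu}}\sum_{l\in\mathcal G_\nu}\frac{c_{\mu l}}{1-e_lz},
\]
and the real numbers $c_{\mu l}$ can be prescribed freely through $G$.

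At infinity, $X_{\mu\nu}(z)=z^{d_{\mu\nu}-1}(t_{\mu\nu}+o(1))$, where $t_{\mu\nu}=-\sum_{l\in\mathcal G_\nu}c_{\mu l}/e_l$. If $\omega>0$, take an optimal matching whose pairs all have positive weight, and consider the minor of $X$ on its rows and columns. No term of this determinant grows faster than $z^\omega$. The coefficient of $z^\omega$ is a nonzero polynomial in the $t_{\mu\nu}$, because different permutations give different monomials. Choose all $c_{\mu l}\ne0$ so that this polynomial does not vanish. Then the pole at infinity contributes at least $\omega$ in Proposition~\ref{p4}, and each of the $n$ poles $1/e_l$ contributes at least one. The infinite Hankel matrix thus has rank at least $n+\omega$.

Finally, $X(z)\prod_l(1-e_lz)$ is a polynomial of degree less than $n+d_{\max}$. So every block row of the Hankel matrix after the first $n+d_{\max}$ is a scalar linear combination of the preceding $n$ block rows, and likewise for columns. Therefore $\Gamma_k(\bK)$ has the full rank when $\min\{k,N-k\}\ge n+d_{\max}$.

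\subsection{Proof of Lemma \ref{l4}}
On the torus, the gradient of \eqref{J} at $S$ is $2\Omega/(\alpha\beta)$, where
\begin{equation}
\Omega=(\alpha+|D|^2)(\beta+|D|^2)S-\overline D\,(\alpha+\beta+|D|^2).\label{grad}
\end{equation}
By optimality, the coefficient of $z^ls^{l'}$ in $\Omega$ vanishes for $l\ge1$ and $l'\ge0$. Hence the power series $z^2s^2\Omega$, which is $\kappa S$ minus a polynomial, contains only monomials of degree at most $2$ in $z$ or at most $1$ in $s$. Its value at $z=0$ is a polynomial, since $\kappa(0,s)S(0,s)=a^2s^2(1-bs)$. This gives \eqref{fe} with $f=(f_0,f_1)$ and $g=(g_0,g_1)$ holomorphic in the open unit disc.

We next record some facts about the kernel. With $t=(1-az)(1-a/z)$,
\[
\kappa_\gamma(z,s)=-b(z-a)s^2+z(t+b^2+\gamma)s-bz(1-az).
\]
The map $z\mapsto t$ takes $\{|z|>1\}$ conformally onto the complement of the positive segment $[(1-|a|)^2,(1+|a|)^2]$. It takes circles about the origin to ellipses whose foci are the ends of this segment.

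\begin{enumerate}
\item[(K1)] The product of the two roots in $s$ is $z(1-az)/(z-a)$. Its modulus is $1$ for $|z|=1$ and less than $|z|$ for $|z|>1$, because $|z-a|^2-|1-az|^2=(|z|^2-1)(1-a^2)$.
\item[(K2)] For $|z|\ge1$, the two roots have equal modulus exactly when $(t+b^2+\gamma)^2/(b^2t)\in[0,4]$. Equivalently, $t$ lies on the arc $|t|=b^2+\gamma$, $\operatorname{Re}t\le b^2-\gamma$, which does not meet the positive real axis. We call the preimage of this arc in $\{|z|>1\}$ a \emph{cut}. Off the cut, the smaller root $s_\gamma(z)$ is holomorphic, and $|s_\gamma(z)|<|z|^{1/2}$ by (K1).
\item[(K3)] The polynomial $\kappa_\gamma$ is irreducible. Indeed, its coefficients as a quadratic in $s$ have no common factor, and its discriminant $z^2\bigl(t-(b+\mathrm i\sqrt\gamma)^2\bigr)\bigl(t-(b-\mathrm i\sqrt\gamma)^2\bigr)$ has simple zeros in $\{|z|>1\}$. In particular, no branch of a root is constant.
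\end{enumerate}
The kernel is symmetric under $(z,a)\leftrightarrow(s,b)$, so the same facts hold for the roots in $z$.

Let $|z|<1$ be close to $1$. Then $s_\alpha(z)$ and $s_\beta(z)$ lie in the open unit disc. The left side of \eqref{fe} vanishes at these two points, doubly if they coincide. Therefore
\begin{equation}
\begin{gathered}
f_0(z)+sf_1(z)\text{ is the affine function of $s$ that interpolates}\\
-E(z,s)/z-g_0(s)-zg_1(s)\ \text{ at }\ s_\alpha(z),\ s_\beta(z),
\end{gathered}\label{interp}
\end{equation}
with Hermite interpolation when the points coincide. The coefficients of this interpolant are holomorphic near $|z|=1$, so $f$ extends across the unit circle. In the same way, $g_0(s)+zg_1(s)$ interpolates $-E/z-f_0-sf_1$ at the two smaller roots in $z$. These roots are nonzero near $|s|=1$, so $g$ also extends. As $\kappa$ has no zeros on the torus, \eqref{fe} shows that $S$ is holomorphic near the torus. Its coefficients therefore decay exponentially.

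\subsection{Proof of Lemma \ref{l5}}
Let $R\in(1,\infty]$ be the largest radius such that both $f$ and $g$ extend meromorphically to the disc of radius $R$.

\emph{Step 1: $R$ is finite.} Suppose that $R=\infty$. By \eqref{fe}, $S$ is meromorphic on $\mathbb C^2$. The curves $\kappa_\gamma=0$ are irreducible and pass through the origin, where $S$ is holomorphic, so they are not in its polar set. The polar set thus consists of a locally finite family of lines $z=z_0$ and $s=s_0$, with $|z_0|,|s_0|>1$. We call $|z_0|$ or $|s_0|$ the modulus of the line.

We claim that $\widehat S=(1-bs)S$ is entire. If not, choose a polar line of $\widehat S$ of least modulus.

Suppose first that this line is $z=z_0$, and let $\varphi(s)\not\equiv0$ be the leading Laurent coefficient of $S$ along it. By \eqref{fe}, $\kappa(z_0,s)\varphi(s)$ is affine in $s$. An affine function cancels at most one of the four roots of $\kappa(z_0,\cdot)$. So one of the two quadratics $\kappa_\gamma(z_0,\cdot)$ divides the reduced denominator of $\varphi$. Its roots $s_1,s_2$ lie on polar lines of $S$, and hence $|s_1|,|s_2|>1$. By (K1), $|s_1s_2|<|z_0|$, so both roots have modulus less than $|z_0|$. The factor $1-bs$ cancels at most one of these two poles, counted with multiplicity. Hence $\widehat S$ has a polar line of modulus less than $|z_0|$, a contradiction.

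Suppose next that the line is $s=s_0$, and let $\varphi(z)$ be the leading Laurent coefficient of $S$ along it. Since $\widehat S(0,s)=1$, we have $\varphi(0)=0$, so $\varphi(z)/z$ is holomorphic near the closed unit disc. By \eqref{fe}, $\kappa(z,s_0)\varphi(z)/z$ is affine in $z$. The preceding argument gives a pole of $\varphi$ of modulus less than $|s_0|$, and hence a polar line of $\widehat S$ of smaller modulus. This proves the claim.

Now multiply \eqref{fe} by $1-bs$ and let $s\to1/b$. We find that $\kappa(z,1/b)\widehat S(z,1/b)$ is a polynomial of degree at most two. However,
\[
\kappa_\gamma(z,1/b)=\frac zb\bigl(\gamma+a^2-a(1-b^2)z\bigr),
\]
and $\widehat S(\cdot,1/b)$ is entire with value $1$ at the origin. The product therefore has at least four zeros, counted with multiplicity, and does not vanish identically. This contradiction shows that $R<\infty$.

\emph{Step 2: $f$ or $g$ has a branch point of modulus $R$.} Every point of the annulus $1<|z|<R$ that is off the cuts can be joined to the unit circle within the annulus, avoiding the cuts. To see this, move $t$ along its circle $|t|=\text{const}$ toward the positive real axis, and then along that axis to the segment. By (K2), this path avoids both arcs. Along it, the distances from $t$ to both foci decrease, and hence so does $|z|$. Since $|s_\gamma(z)|<\sqrt R<R$, the interpolant in \eqref{interp} is meromorphic on the annulus off the cuts. By the identity theorem, \eqref{interp} holds there.

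Let $|z_0|=R$. In a small disc about $z_0$, the roots of both quadratics are holomorphic functions of $\tau=\sqrt{z-z_0}$. On some open subset of this disc, inside the annulus and off the cuts, $s_\alpha$ and $s_\beta$ coincide with two of these functions. If the disc is small enough, these two functions have modulus less than $R$ throughout. By \eqref{interp}, $f$ agrees near $z_0$ with a meromorphic function of $\tau$. If that function is even, $f$ extends meromorphically to $z_0$. This is always the case unless $z_0$ is one of the finitely many zeros of the discriminants. The same statements hold for $g$. By maximality of $R$, one of $f$ and $g$ has a nonzero odd part at some point of modulus $R$.

\emph{Step 3: restriction to $s=\zeta z$.} Suppose that $f$ has a nonzero odd part at $z_0$. For all but finitely many $\zeta$, the function $g$ is meromorphic at $\zeta z_0$. Moreover, the odd part of $f_0+\zeta zf_1$ vanishes identically for at most one $\zeta$. Since $\kappa(z,\zeta z)\not\equiv0$, \eqref{fe} shows that $S(z,\zeta z)$ has a square-root branch point at $z_0$ for all remaining $\zeta$. If instead $g$ has a nonzero odd part at $s_0$, the same argument applies at $z=s_0/\zeta$.

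\subsection{Proof of Lemma \ref{l6}}
Fix a nonexceptional frequency $\zeta_0$ in Step 3 above. Choose a path that runs inside $\{|z|<R\}$ from $0$ to a point $z_1$ near the branch point, and then circles the branch point once, returning to $z_1$. Outside the unit disc, let it avoid the zeros of $\kappa(z,\zeta_0z)$ and the poles of the continuations of $f(z)$ and $g(\zeta_0z)$. Choose $z_1$ so that the two values of $S(z_1,\zeta_0z_1)$ differ.

By \eqref{fe} and continuity, there is an arc $\mathcal Z$ about $\zeta_0$ with the following properties. For $\zeta\in\mathcal Z$, the function $S(z,\zeta z)$ continues holomorphically along a fixed chain of discs covering the path, with a uniform bound. On a fixed small disc $\mathcal D$ about $z_1$, the difference of its two branches is uniformly bounded away from zero.

Let $\varphi$ be a polynomial of degree at most $h$ with $\|\varphi\|=1$. Let $\psi$ be the Taylor polynomial of degree $h$ of $\varphi(z)S(z,\zeta z)$, and put $\chi=\varphi S(z,\zeta z)-\psi$. The coefficients of $\chi$ are obtained by applying the matrix in the lemma to the coefficients of $\varphi$ in reverse order. So it suffices to prove that $\|\chi\|\ge e^{-c_0h}$.

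In what follows, $\Lambda_1,\ldots,\Lambda_4>1$ and $\theta\in(0,1)$ are independent of $h$, $\zeta$ and $\varphi$. Since $\|\psi\|$ is uniformly bounded, we have $|\chi|\le\Lambda_1^h$ along the chain. We also have $|\chi(z)|\le2\|\chi\|$ for $|z|\le1/2$. A fixed number of applications of Hadamard's three-circles theorem bounds both branches of $\chi$ on $\mathcal D$ by $\Lambda_2^h\|\chi\|^\theta$. Their difference is $\varphi$ times the difference of the branches of $S$, so
\[
\sup_{\mathcal D}|\varphi|\le\Lambda_3^h\|\chi\|^\theta .
\]
On the other hand, Cauchy's estimates for the expansion of $\varphi$ about $z_1$ give $1=\|\varphi\|\le\Lambda_4^h\sup_{\mathcal D}|\varphi|$. Hence $\|\chi\|\ge(\Lambda_3\Lambda_4)^{-h/\theta}$.

\subsection{Proof of Lemma \ref{l7}}
The substitution $s=zU$ turns $z^ls^{l'}$ into $z^{l+l'}U^{l'}$. This term has lag $l+l'$ and occupies the entries with $d_{ij}=l'\bmod m$. For $l,l'\ge0$ the lag is at least $d_{ij}$, with equality only if $l=0$ and $l'<m$. Since $S(0,s)=\sum_{l'}b^{l'}s^{l'}$, the series $S_m$ satisfies \eqref{feas}.

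The map $\bT$ preserves products, and $\|\bT[X]\|^2\le(N+1)\|X\|^2$. Hence
\begin{equation}
\cJ(\bT[X])\le(N+1)\cJ(X),\label{toep}
\end{equation}
and in particular $J_N^\star=O(N)$.

Let $\bS_N$ be the optimal closed loop. For each lag $l$, form the average $N^{-1}\sum_t\bS_N(t+l,t)$. These averages are bounded by the Cauchy--Schwarz inequality. Pass to a subsequence along which $J_N^\star/N$ tends to its lower limit and all the averages converge. The limits are the coefficients of a series $X$ that satisfies \eqref{feas}.

Each block of $\bS_N$ is $O(\sqrt N)$, so dropping a bounded number of blocks from an average does not change its limit. The averages of $\bS_N\bD$, $\bD\bS_N$ and $\bD\bS_N\bD$ therefore converge to the coefficients of the corresponding products of $X$ and $I-zA$. The Cauchy--Schwarz inequality and Fatou's lemma now give $\cJ(X)\le\liminf J_N^\star/N$.

Since $U$ is orthogonal, the gradient of $\cJ$ at $S_m$ is $2\Omega(z,zU)/(\alpha\beta)$, with $\Omega$ from \eqref{grad}. Thus
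\[
\cJ(X)\ge\cJ(S_m)+\tfrac2{\alpha\beta}\langle\Omega(z,zU),X-S_m\rangle+\|X-S_m\|^2 .
\]
The monomials $z^ls^{l'}$ of $\Omega$ have $l,l'\ge-2$. By \eqref{feas}, such a monomial contributes to the inner product only if $l+l'>l'\bmod m$. For $0\le l'<m$, this means $l\ge1$, and then its coefficient is zero. In all other cases it implies $l+l'\ge m-2$.

Let $\alpha\beta\sqrt{\delta_m}$ be the sum of the absolute values of the coefficients of $\Omega$ with $l+l'\ge m-2$. By Lemma~\ref{l4}, it decays exponentially in $m$. Since $\|U^{l'}\|=\sqrt m$,
\[
\cJ(X)\ge\cJ(S_m)-2\sqrt{m\delta_m}\,\|X-S_m\|+\|X-S_m\|^2\ge\cJ(S_m)-m\delta_m .
\]

\subsection{Proof of Theorem \ref{t1}}
By Lemma~\ref{l1}, the admissible linear controllers correspond to a nonempty closed set of matrices $\bF$, and $J$ is coercive in $\bF$. So a minimum exists. At a local minimum, $\nabla J(\bK)$ vanishes on all entries that \eqref{pattern} leaves free. Lemmas~\ref{l1} and~\ref{l2} give $\rank\Gamma_k(\bF)\le\omega$ for all $k$. Realizing $\widetilde u=\bF\widetilde y$ by Proposition~\ref{p2} yields \eqref{form}, and the state of the whole controller is $(\widehat x(k|k-1),\xi(k))$. Under Assumption~\ref{a2}, the best linear controller is optimal among all admissible controllers by~\cite{hochu}.

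\subsection{Proof of Theorem \ref{t2}}
Fix $N$ and $k$. By Lemma~\ref{l3}, some minor of $\Gamma_k(\bK)$ of size $n+\omega$ is a nonzero rational function of the data, so it vanishes only on a null set. Discarding these countably many null sets and using Theorem~\ref{t1}, we obtain $\rank\Gamma_k(\bK)=n+\omega$.

Now let \eqref{real} be a continuous realization of an optimal controller. By uniqueness, its inputs and outputs agree almost surely with those under $\bK$. Since $V\succ0$, the vector $y(0:N-1)$ has an everywhere positive density. By continuity, \eqref{real} produces $u=\bK y$ for every sequence $y$.

Setting the measurements from time $k$ onward to zero shows that $\eta(k)$ determines $\Gamma_k(\bK)\,y(0:k-1)$. Thus $\eta(k)$ is a continuous injective function on a complement of the kernel of $\Gamma_k(\bK)$. This complement has dimension $n+\omega$, and invariance of domain gives $\dim\eta(k)\ge n+\omega$.

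\subsection{Proof of Theorem \ref{t3}}
On the ring, $\omega=m(m-2)$, so Theorem~\ref{t1} gives $\Delta_m(m-1)=0$. On the chain, the optimal controller is $K=(D-1/S)/z$, and the last assertion follows from Lemma~\ref{l5}.

\emph{Upper bound.} Write $(1-bs)S=1+zT$, and let $T_r$ consist of the terms of $T$ of total degree less than $r$. Consider the controller
\[
(1+zT_r)\xi=y,\qquad u=(DT_r-a)\xi,\qquad s=zU.
\]
Both polynomials have degree at most $r$ in $z$. Storing the last $r$ values of $\xi$ therefore gives a realization with $rm$ states. Since $D(1+zT_r)-z(DT_r-a)=1-bs$, the closed loop is $(1+zT_r)/(1-bs)$ at $s=zU$. It satisfies \eqref{feas}, so the controller is admissible.

By Lemma~\ref{l4}, this closed loop differs from $S$ by $O(e^{-cr})$ uniformly on the torus, for some $c>0$. Its value in \eqref{J} is thus at most $\cJ(S_m)+mO(e^{-cr})$, uniformly in $m$. Inequality \eqref{toep} and Lemma~\ref{l7} give $\Delta_m(r)\le O(e^{-cr})+\delta_m$, which proves the upper bound for $r\le m$.

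\emph{Lower bound.} There is $\vartheta>0$ such that, for all large $m$, the arc $\mathcal Z$ contains at least $\vartheta m$ eigenvalues of $U$. We may assume that $m$ is large, because $1\le r\le c_1m$ and $c_1$ can be taken small. Put $h=\lceil(r+2)/\vartheta\rceil$.

Let $\bS$ be the closed loop of an admissible linear controller with $rm$ states. Let $\Gamma_k^h$ denote the part of $\Gamma_k$ with columns at the times $k-h-1,\ldots,k-1$. The plant and controller together have $(r+1)m$ states, so $\rank\Gamma_k^h(\bS)\le(r+1)m$.

Diagonalize $U$ by the unitary Fourier matrix and apply Lemma~\ref{l6}. If $k>h$ and $N-k$ exceeds a constant that is independent of $N$, then $\Gamma_k^h(\bT[S_m])$ has at least $\vartheta m(h+1)\ge(r+2)m$ singular values that are at least $e^{-c_0h}/2$. By the Eckart--Young theorem,
\[
\|\Gamma_k^h(\bS-\bT[S_m])\|^2\ge me^{-2c_0h}/4 .
\]
Each entry occurs in at most $h+1$ of these blocks. Summing over $k$ gives
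\[
\|\bS-\bT[S_m]\|^2\ge\frac{me^{-2c_0h}}{4(h+1)}\,(N-O(1)).
\]
The midpoint of $\bS$ and $\bT[S_m]$ satisfies \eqref{feas}, so its cost is at least $J_N^\star$. The parallelogram law applied to \eqref{J} yields
\[
\tfrac12\|\bS-\bT[S_m]\|^2\le\bigl(\cJ(\bS)-J_N^\star\bigr)+\bigl(\cJ(\bT[S_m])-J_N^\star\bigr).
\]
By \eqref{toep} and Lemma~\ref{l7}, the last term is at most $mN(\delta_m+o(1))$. None of the error terms depends on $\bS$, and hence
\[
\Delta_m(r)\ge\frac{e^{-2c_0h}}{8(h+1)}-\delta_m .
\]
The first term is at least $2e^{-c_2r}$ when $c_2$ is large enough. Since $\delta_m$ decays exponentially, we have $\delta_m\le e^{-c_2r}$ for $1\le r\le c_1m$ when $c_1$ is small enough. This proves the lower bound.

\end{document}
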